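# Subcubic solvability of folded concave sparse optimization problems with a Z-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the minimization over a bounded box in $\mathbb R^n$ of a quadratic function with a symmetric Z-matrix plus a separable, continuous, piecewise quadratic function with $N$ pieces in all. For a Stieltjes matrix and a piecewise quadratic folded concave regularizer with $N=O(n)$, Gómez, He and Pang compute a directional stationary point in $O(n^4)$ arithmetic operations. We present a strongly polynomial pivoting algorithm that computes a local minimizer and needs no convexity or concavity assumption. It uses $O(Nn^2)$ operations, or $O(Nn^{1.53})$ with fast matrix multiplication; for their problem these bounds are $O(n^3)$ and $O(n^{2.53})$. A second algorithm uses the Z-property to avoid full ratio tests. It computes an exact directional stationary point of a problem whose linear term is perturbed by at most $\varepsilon$ in each component. Its operation count is $O(Nn^{1.41}\log(2\Lambda/\varepsilon))$, where $\Lambda$ bounds the size of the data, and is $O(N\log^3 n\,\log(2\Lambda/\varepsilon))$ when the graph of the matrix has bounded treewidth.

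**Keywords** Sparse optimization · Folded concave functions · Z-matrix · Strong polynomiality · Local minimizer

**Mathematics Subject Classification** 90C20 · 90C26 · 90C33 · 90C60

## 1 Introduction

In 1970, Chandrasekaran [8] showed that a linear complementarity problem (LCP) with a Z-matrix can be solved by enlarging an index set that never has to shrink. His method costs $O(n^3)$ operations, and Pang [17] extended it to variables with upper bounds. Gómez, He and Pang [14] brought this theory to sparse statistical estimation, where a loss with a Z-structure is combined with a folded concave surrogate of the $\ell_0$-function, such as SCAD, MCP or capped $\ell_1$. For a quadratic loss with a Stieltjes matrix and a piecewise quadratic surrogate, their Theorem 17 obtains a directional stationary (d-stationary) point from a linear number of LCPs, at a total cost of $O(n^4)$.

That result leaves two questions. The first is whether the nonconvex problem must cost more than a single LCP. The second concerns the point computed: with SCAD or MCP, a d-stationary point need not be a local minimizer (see [14, Remark 2] and Example 2 below).

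The goal of the present paper is to answer both. The table compares the bounds. Here $N$ is the total number of quadratic pieces, which is at most $6n$ for the three surrogates above, and $L\triangleq\log(2\Lambda/\varepsilon)$, with $\Lambda$ the bound on the data defined in Sect. 6.

| Result | Matrix | Point computed | Arithmetic operations |
|---|---|---|---|
| [14, Theorem 17] | Stieltjes | d-stationary | $O(Nn^3)$ |
| Theorem 10 | symmetric Z | local minimizer | $O(Nn^2)$; $O(Nn^{1.53})$ with fast multiplication |
| Theorem 13(a) | symmetric Z | d-stationary after an $\varepsilon$-perturbation | $O(Nn^{1.41}L)$ with fast multiplication |
| Theorem 13(b) | symmetric Z, bounded treewidth | d-stationary after an $\varepsilon$-perturbation | $O(NL\log^3n)$ |

As in [14], arithmetic is exact, and we count arithmetic operations and comparisons. The algorithm of Theorem 10 is strongly polynomial; that of Theorem 13 is not, because of the factor $L$. We do not treat nonquadratic losses, and we make no claim of global optimality.

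## 2 Problem formulation

For $n\ge2$, consider
$$
\underset{x\in X\triangleq[\ell,u]}{\textbf{minimize}}\quad \varphi(x)\triangleq\tfrac12x^\top Qx+\sum_{i=1}^n h_i(x_i) \tag{1}
$$
under the following *blanket assumptions*:

- $Q$ is symmetric and $Q_{ij}\le0$ for $i\ne j$;
- the bounds $\ell_i<u_i$ are finite;
- each $h_i$ is continuous, and is specified by breakpoints $\ell_i=\xi_{i0}<\dots<\xi_{iN_i}=u_i$ and a polynomial of degree at most two between consecutive breakpoints.

Let $N\triangleq\sum_iN_i\ge n$. If $x_i<u_i$, the *current piece* of $i$ is the interval $[\xi_{i,k-1},\xi_{ik})$ containing $x_i$. We denote its right end by $b_i$ and write $h_i'(t)=c_it+p_i$ on it. Set $c_i=0$ if $x_i=u_i$, and let $H\triangleq Q+\operatorname{diag}(c)$. These quantities depend on $x$. The one-sided partial derivatives of $\varphi$ are
$$
g_i^+(x)\triangleq(Qx)_i+h_i'(x_i+)\quad(x_i<u_i),\qquad g_i^-(x)\triangleq(Qx)_i+h_i'(x_i-)\quad(x_i>\ell_i).
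$$
Since $\varphi'(x;v)=\sum_{v_i>0}g_i^+(x)v_i+\sum_{v_i<0}g_i^-(x)v_i$, a point $x\in X$ is d-stationary if and only if
$$
g_i^+(x)\ge0\ \text{ whenever }x_i<u_i,\qquad g_i^-(x)\le0\ \text{ whenever }x_i>\ell_i. \tag{2}
$$

### 2.1 The folded concave problem

The problem of [14, Theorem 17] is the case of (1) in which $Q$ is also positive definite, $\ell<0<u$, and $h_i(t)=q_it+f_i(|t|)$. There $f_i$ is concave, nondecreasing and made of $K_i+1$ quadratic pieces, so $N\le2\sum_i(K_i+1)$.

**Remark 1** In this case infinite bounds are harmless. Let $\bar x\triangleq Q^{-1}(|q|+\mathbf 1)>0$ and intersect the box with $[-\bar x,\bar x]$. On the intersection, $x_i=\bar x_i$ implies $g_i^-(x)\ge1$, and $x_i=-\bar x_i$ implies $g_i^+(x)\le-1$. By (2), no d-stationary point touches an added bound, even if each $q_i$ is changed by less than one. The extra cost is one linear system with the matrix $Q$.

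**Example 2** Take the scalar loss $\frac14(x-2)^2$ on $[-3,3]$ and the MCP function, with $f(t)=t-t^2/2$ for $t\le1$ and $f(t)=1/2$ for $t\geq1$. The origin is d-stationary. It is the least stationary point of the first subproblem of [14], which is posed on $x\ge0$, and the method of [14] stops there. But the objective equals $1-x^2/4$ on $[0,1]$, so the origin is not a local minimizer.

## 3 The Z-property and admissible paths

Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum. The sign pattern of $Q$ has two standard consequences [20]:
$$
x\le y\ \text{ and }\ x_i=y_i<u_i\quad\Longrightarrow\quad g_i^+(y)\le g_i^+(x), \tag{3}
$$
$$
\varphi(x\vee y)+\varphi(x\wedge y)-\varphi(x)-\varphi(y)=(x-y)_+^\top Q\,(y-x)_+\le0. \tag{4}
$$

**Definition 3** A continuous, piecewise linear, nondecreasing path $x(\cdot)$ in $X$ that starts at $\ell$ is *admissible* if $g_i^+(x(s))\le0$ whenever $x_i(\cdot)$ has a positive right derivative at $s$.

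Both of our algorithms follow admissible paths. The next lemma explains why this is useful.

**Lemma 4** *Let $x(\cdot)$ be admissible. For every $y\in X$, the function $s\mapsto\varphi(y\vee x(s))$ is nonincreasing. Consequently, every point $\bar x$ of the path satisfies*
$$
\varphi(y\vee\bar x)\le\varphi(y)\quad\forall\,y\in X,\qquad g_i^-(\bar x)\le0\ \text{ whenever }\bar x_i>\ell_i. \tag{5}
$$

*Proof* Let $z(s)\triangleq y\vee x(s)$, and let $v\ge0$ be its right derivative at $s$. If $v_i>0$, then $z_i(s)=x_i(s)$ and $x_i(\cdot)$ has a positive right derivative. Hence $g_i^+(z(s))\le g_i^+(x(s))\le0$ by (3). The continuous function $\varphi(z(\cdot))$ thus has a nonpositive right derivative everywhere, so it is nonincreasing. The path $z$ starts at $y$, which gives the first inequality in (5). The second follows by taking $y=\bar x-te^i$ and letting $t\downarrow0$. ∎

**Definition 5** A pair $(x,F)$ with $x\in X$ and $F\subseteq[n]$ is *basic* if $x_i<u_i$ and $g_i^+(x)=0$ for all $i\in F$, and $H_{FF}$ is positive definite. The indices in $F$ are called *free*.

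Given a basic pair and an index $r\notin F$ with $x_r<u_r$, called the *driver*, define
$$
d_r\triangleq1,\qquad d_F\triangleq-[H_{FF}]^{-1}H_{Fr},\qquad d_j\triangleq0\ \text{ otherwise},\qquad\sigma\triangleq H_{rr}+H_{rF}d_F. \tag{6}
$$

**Lemma 6** *We have $d\ge0$ and $\sigma\le H_{rr}$. If $\sigma>0$, the principal submatrix of $H$ on $F\cup\{r\}$ is positive definite. Moreover, along $x+td$, as long as no variable leaves its current piece:*

- *$g_i^+$ stays zero for $i\in F$;*
- *$g_r^+$ changes at the rate $\sigma$;*
- *every other $g_j^+$ changes at the rate $(Qd)_j\le0$.*

*Proof* A positive definite Z-matrix has a nonnegative inverse [11], and $H_{Fr}\le0$. This gives the first two claims. The third holds because $\sigma$ is the Schur complement of $H_{FF}$. Finally, $g_i^+$ changes at the rate $(Hd)_i$, which has the stated value in each case. ∎

## 4 Solving (1): a synopsis and related literature

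Algorithm I raises one driver at a time and keeps the free variables in equilibrium. A free variable that reaches a breakpoint simply leaves $F$. Signs and pieces are thus handled in a single loop, with at most $2N$ rank-one changes of one matrix. A driver with zero derivative is never left idle, and this yields local minimality. Section 5 gives the details.

The expensive step of Algorithm I is the ratio test, which reads a whole column of an inverse. By Lemma 6, the quantities in that test move in one direction only. Algorithm II, in Sect. 6, therefore watches weighted sums of their decrements, arranged in a tree. It reads only a polylogarithmic number of entries per piece.

### 4.1 Related literature

The closest work is [14]. The use of a driving variable comes from principal pivoting [11], and the monotone treatment of Z-matrices comes from [8,17]. Lemma 4 is related to the greedy bounds along monotone paths in [2]. For convex problems, Pang and Han [18] give $O(n^3)$ algorithms on a class of bounded-variable quadratic programs that includes the Stieltjes case. Chen, Peng and Wang [9] solve convex Laplacian problems of this kind approximately in nearly linear time. Neither result covers nonconvex objectives.

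Global minimization is a different question. For the $\ell_0$-problem with a Stieltjes matrix, it reduces to submodular minimization [1,15]. Dynamic programs for the $\ell_0$-problem on structured graphs appear in [3], and semidefinite relaxations of submodular quadratic programs over a box appear in [7]. For general losses with the Z-property, stationarity can be written as a monotone fixed-point condition. The recent algorithm for Tarski fixed points [21] applies to the discretized condition, with a quasipolynomial bound.

Delaying the updates of an inverse and applying them by fast matrix multiplication is due to Sankowski [19]; see also [6]. Gast, Gaujal and Khun [13] use the same device for Gittins and Whittle indices. The threshold counters of Sect. 6 adapt an idea from distributed monitoring [10]. Aligning a detection tree with a tree decomposition has a precedent in interior-point methods [12]. We are not aware of an earlier subcubic bound for (1).

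## 5 The linear-step single-loop algorithm

---

**Algorithm I: computing a local minimizer of (1)**

**Initialization.** Let $x=\ell$ and $F=\emptyset$. There is no driver.

**General iteration.** If there is no driver, choose as driver any $r\notin F$ with $x_r<u_r$ and $g_r^+(x)\le0$; stop if no such index exists. Compute $d$ and $\sigma$ by (6), and let
$$
t_1\triangleq\min_{i:\,d_i>0}\frac{b_i-x_i}{d_i},\qquad t_2\triangleq\begin{cases}-g_r^+(x)/\sigma&\text{if }\sigma>0,\\ \infty&\text{otherwise.}\end{cases}
$$
Replace $x$ by $x+\min(t_1,t_2)\,d$.

- If $t_2<t_1$, add $r$ to $F$ and release the driver.
- Otherwise, delete from $F$ every index that has just reached the right end of its piece. Release the driver if it has reached the right end of its own piece.

Repeat the general iteration.

---

### 5.1 Termination and local minimality

Call $x\in X$ *upper strict* if $\varphi(x+v)>\varphi(x)$ for all sufficiently small nonzero $v\ge0$ with $x+v\in X$.

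**Theorem 7** *Under the blanket assumptions, Algorithm I stops after at most $2N$ moves and at most $2N$ single-index changes of $F$. Its output $x^*$ has the following properties.*

*(A) $\varphi(y\vee x^*)\le\varphi(y)$ for all $y\in X$.*

*(B) For some $\eta>0$, $x^*$ minimizes $\varphi$ over $\{y\in X\mid y\le x^*+\eta\mathbf 1\}$. In particular, $x^*$ is a local minimizer and a d-stationary point of (1).*

*(C) $x^*$ is the least upper strict point of $X$. Thus it does not depend on the choice of drivers, and it lies below every strict local minimizer.*

*Proof* **Step 1: well-definedness.** We show by induction that $(x,F)$ is basic and that the driver satisfies $g_r^+(x)\le0$. Since $d_r=1$, the step $t_1$ is finite. Before $t_1$, no variable leaves its piece. By Lemma 6, the free variables keep zero derivatives during the move, and $g_r^+$ stays nonpositive because the step is at most $t_2$. So the path is admissible.

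If $t_2<t_1$, then $g_r^+=0$ after the move and $\sigma>0$, so $(x,F\cup\{r\})$ is basic. Otherwise, the indices that remain in $F$ keep their pieces, and their submatrix of $H$ is a principal submatrix of a positive definite matrix. A driver that is retained keeps its piece and hence a nonpositive derivative.

**Step 2: counting.** No variable ever decreases, so at most $N$ moves end with some variable reaching the end of a piece. An index leaves $F$ only by reaching the end of its piece, so it enters $F$ at most once per piece. Hence there are at most $N$ moves with $t_2<t_1$. For the same reason, there are at most $N$ insertions into $F$ and at most $N$ deletions.

**Step 3: assertions (A) and (B).** Assertion (A) is (5). At termination, $g_j^+(x^*)>0$ for all $j$ in $J\triangleq\{j\notin F\mid x_j^*<u_j\}$. A feasible direction $v\ge0$ vanishes outside $F\cup J$. For small such $v$, and a constant $C$ independent of $v$,
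$$
\varphi(x^*+v)-\varphi(x^*)=\sum_{j\in J}g_j^+(x^*)v_j+\tfrac12v^\top Hv\ \ge\ \tfrac12v_F^\top H_{FF}v_F+\sum_{j\in J}v_j\big(g_j^+(x^*)-C\|v\|_\infty\big).
$$
The right side is positive for small $v\ne0$, so $x^*$ is upper strict. If $\eta$ is small and $y\le x^*+\eta\mathbf1$, then (A) gives $\varphi(y)\ge\varphi(y\vee x^*)\ge\varphi(x^*)$.

**Step 4: assertion (C).** Let $y$ be upper strict, and suppose that $x^*\not\le y$. The continuous path $y\vee x(s)$ then leaves $y$. By Lemma 4, it contains points above $y$, distinct from $y$ and arbitrarily close to it, whose values are at most $\varphi(y)$. This is a contradiction. ∎

The algorithm can also improve a given point, such as an $\ell_1$-estimate.

**Corollary 8** *For any $x^0\in X$, two runs of Algorithm I yield a local minimizer $\hat x$ of (1) with $\varphi(\hat x)\le\varphi(x^0)$.*

*Proof* The substitution $x\mapsto-x$, the passage to a sub-box, and the removal of fixed variables all preserve the blanket assumptions and do not increase $N$. Run the algorithm on the reflection of $[\ell,x^0]$. By Theorem 7, this gives a local minimizer $y$ on $[\ell,x^0]$ with $\varphi(y)\le\varphi(x^0)$. A second run gives a local minimizer $\hat x$ on $[y,u]$ with $\varphi(\hat x)\le\varphi(y)$.

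Let $z\in X$ be near $\hat x$. Then $z\vee y\in[y,u]$ is near $\hat x$, and $z\wedge y\in[\ell,x^0]$ is near $y$. By (4),
$$
\varphi(z)\ge\varphi(z\vee y)+\varphi(z\wedge y)-\varphi(y)\ge\varphi(\hat x).\qquad∎
$$

### 5.2 A subcubic implementation

We use the following bound of Le Gall and Urrutia [16].

- **(M1)** An $n\times\lceil n^{0.53}\rceil$ matrix can be multiplied by an $\lceil n^{0.53}\rceil\times n$ matrix in $O(n^{2.06})$ operations.

This follows from their estimate $\mu<0.5286$ for the root of $\omega(1,\mu,1)=1+2\mu$, where $\omega(1,\mu,1)$ is the exponent of the corresponding rectangular product.

Associate with a basic pair the $2n\times2n$ matrix
$$
A\triangleq\begin{bmatrix}Q&-I\\ \operatorname{diag}(\alpha)&\operatorname{diag}(\beta)\end{bmatrix},\qquad(\alpha_i,\beta_i)\triangleq\begin{cases}(c_i,1)&i\in F,\\(1,0)&i\notin F.\end{cases} \tag{7}
$$
It is nonsingular because $H_{FF}$ is. Column $n+r$ of $A^{-1}$ is the vector $(d,Qd)$.

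**Proposition 9** *The columns of $A^{-1}$ required by Algorithm I can be computed in $O(Nn^2)$ operations in total, or in $O(Nn^{1.53})$ operations using (M1).*

*Proof* Initially $F=\emptyset$ and $A^{-1}=\begin{bmatrix}0&I\\-I&Q\end{bmatrix}$. A single-index change of $F$ alters at most two entries in one row of $A$. The matrix is nonsingular after each change, since simultaneous deletions can be made one at a time.

Fix a batch length $\kappa\le n$. Store the inverse $B$ of the matrix $A_0$ at the start of the current batch. After $k\le\kappa$ changes, $A=A_0+UV^\top$, where $U$ has $k$ columns that are unit vectors and $V$ has $k$ columns with at most two nonzeros each. The matrix $G\triangleq I+V^\top BU$ has determinant $\det A/\det A_0\ne0$, and
$$
A^{-1}=B-(BU)\,G^{-1}(V^\top B). \tag{8}
$$
Each entry of $BU$, $V^\top B$ and $G$ is available in $O(1)$ operations. A change of $F$ borders $G$ with one row and one column, so $G^{-1}$ is updated in $O(\kappa^2)$ operations. One column of (8) then costs $O(n\kappa)$.

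When $k=\kappa$, evaluate all of (8) and start a new batch. With $\kappa=1$ this costs $O(n^2)$. With $\kappa=\lceil n^{0.53}\rceil$ it costs $O(n^{2.06})$ by (M1). By Theorem 7, at most $2N$ columns are needed and at most $2N/\kappa$ batches are completed. The two bounds follow. ∎

### 5.3 A summarizing strong polynomiality result

**Theorem 10** *Under the blanket assumptions, the local minimizer $x^*$ of Theorem 7 can be computed in $O(Nn^2)$ operations, and in $O(Nn^{1.53})$ operations with fast matrix multiplication. The same bounds hold for the local minimizer of Corollary 8. For rational data, all numbers generated have size polynomial in the input size.*

*In particular, in the setting of [14, Theorem 17] with all $K_i$ bounded, a local minimizer is obtained in $O(n^3)$ operations, or in $O(n^{2.53})$ operations with fast matrix multiplication.*

*Proof* We maintain $x$, $Qx$ and the current pieces. Given $(d,Qd)$, we have $\sigma=c_r+(Qd)_r$, and the rest of an iteration costs $O(n)$. Proposition 9 now gives the operation counts.

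It remains to bound the sizes of the numbers. A driver is retained until it becomes free or reaches a breakpoint, so every variable outside $F\cup\{r\}$ sits at a breakpoint. The line along which $x$ moves is therefore defined by $n-1$ independent linear equations formed from the input data. The move ends where this line crosses one more such equation, namely $x_i=b_i$ or $(Qx)_r+c_rx_r+p_r=0$. By Cramer's rule, each iterate has polynomial size. So do the inverses of the matrices (7), and hence the factors in (8). Bilinear multiplication algorithms, applied to these factors, generate only numbers of polynomial size. ∎

## 6 Delaying the ratio test

Fix $\varepsilon\in(0,1]$. Let $\Lambda\ge1$ be an upper bound on $u_i-\ell_i$, $|g_i^+(x)|$ and $H_{ii}$, for all $i$ and all $x\in X$ at which they are defined. Such a bound is found in one pass over the data. Put
$$
\delta\triangleq\frac{\varepsilon}{4\Lambda},\qquad L\triangleq\log\frac{2\Lambda}{\varepsilon}.
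$$

Every index with $x_i<u_i$ is now of one of four kinds: free ($F$), *waiting* ($W$), *eligible* ($E$), or the driver. Free and waiting indices have a *slack*
$$
s_i\triangleq b_i-x_i\quad(i\in F),\qquad s_i\triangleq g_i^+(x)+\varepsilon\quad(i\in W),
$$
and a weight $\lambda_i>0$. By Lemma 6, slacks do not increase during a move.

Each index also has a counter $P_i$, initially zero. While $i\in F\cup W$, this counter grows by $\lambda_i$ times the decrease of $s_i$ caused by the moves. Otherwise it is constant.

Fix a rooted binary tree whose leaves are the indices, with root $o$ and height $D=O(\log n)$. Put $\tau\triangleq1/(2D+2)$. For a node $\nu$, let $P_\nu$ be the sum of the counters of the leaves below it. Let $\bar P_\nu$ be a recorded value, initially zero. The algorithm uses three subroutines.

- **Refresh$(i)$.** If $i\in F$ and $s_i\le\delta$, transfer $i$ to $W$, where its slack is $\varepsilon$. If $i\in W$ and $s_i\le\varepsilon/2$, transfer $i$ to $E$. If $i$ is now in $F\cup W$, let $\lambda_i$ be the power of two with $1/s_i\le\lambda_i<2/s_i$.
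- **Place$(i)$.** If $x_i=u_i$, discard $i$. Otherwise, if $g_i^+(x)\le0$, put $i$ in $E$. Otherwise, put $i$ in $W$ and call Refresh$(i)$.
- **Inspect$(\nu)$.** Set $\bar P_\nu\leftarrow P_\nu$. If $\nu$ is a leaf in $F\cup W$, refresh it. If $\nu$ is not a leaf, call Inspect on each child $\nu'$ with $P_{\nu'}-\bar P_{\nu'}\ge\tau$.

---

**Algorithm II: pivoting with delayed ratio tests**

**Initialization.** Let $x=\ell$ and $F=\emptyset$, and call Place$(i)$ for all $i$. There is no driver.

**General iteration.** If there is no driver, remove any index $r$ from $E$ and make it the driver; stop if $E$ is empty. With $d$ and $\sigma$ as in (6), the counter $P_o$ grows at the rate
$$
\rho\triangleq\sum_{i\in F}\lambda_id_i-\sum_{i\in W}\lambda_i(Qd)_i\ge0 .
$$
Let $t_1\triangleq b_r-x_r$, and let $t_2$ be as in Algorithm I. Let $t_3\triangleq(\tau-P_o+\bar P_o)/\rho$ if $\rho>0$, and $t_3\triangleq\infty$ otherwise. Move to $x+td$, where $t\triangleq\min(t_1,t_2,t_3)$.

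- If $t=t_1$, release the driver and call Place$(r)$.
- If $t=t_2<t_1$, release the driver, add $r$ to $F$, and call Refresh$(r)$.

If now $P_o-\bar P_o=\tau$, call Inspect$(o)$. Repeat the general iteration.

---

The vectors $x$ and $d$ and the counters are held implicitly, as explained in Sect. 6.2.

### 6.1 Well-definedness and the number of steps

The step length ignores the breakpoints of the free variables. We first show that this is safe.

**Lemma 11** *Throughout Algorithm II, every slack is at least half of its value at its last refresh. The pair $(x,F)$ remains basic, and the path is admissible.*

*Proof* We argue by induction on the iterations. Within a move, regard each slack as the affine function of $t$ determined by its initial value and rate. These functions are nonincreasing by Lemma 6, so the counters are nondecreasing.

We claim that a node $\nu$ of depth $k$ satisfies
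$$
P_\nu-\bar P_\nu\le(k+1)\tau .
$$
For the root, this is enforced by $t_3$. Let $\nu$ have parent $\pi$. At the start, and at the end of each inspection of $\pi$, we have $P_\nu-\bar P_\nu<\tau$. Since the last such moment, $\bar P_\nu$ has not changed. Also $P_\nu$ has grown by no more than $P_\pi$ has, that is, by at most $P_\pi-\bar P_\pi\le k\tau$. This proves the claim.

For a leaf $i\in F\cup W$, the claim gives $P_i-\bar P_i\le1/2$. Its last refresh occurred no earlier than its last inspection. Let $\bar s_i$ be its slack after that refresh. Then $\lambda_i(\bar s_i-s_i)\le1/2$, and $\lambda_i\ge1/\bar s_i$ gives $s_i\ge\bar s_i/2>0$.

In particular, no free variable reaches the end of its piece, so the affine functions above are the true slacks. An index enters $E$ with $g_i^+\le0$, and this inequality persists by (3). The remaining assertions follow as in Step 1 of Theorem 7. ∎

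**Proposition 12** *Algorithm II performs $O(NL\log^2n)$ iterations and subroutine calls. Its output $\hat x$ is a d-stationary point of $\varphi(x)+\gamma^\top x$ on $X$ for a vector $\gamma$ with $0\le\gamma_i<\varepsilon$ for all $i$.*

*Proof* **Step 1: the history of one piece.** Fix an index $i$ and one of its pieces. The index may first wait, and may then become eligible and be driven. This drive ends either at $b_i$ or with $i$ becoming free. A free index can leave $F$ only for $W$, and then $b_i-x_i\le\delta$. From there it can only become eligible, with $g_i^+\le-\varepsilon/2$, and be driven a second time.

During the second drive, $g_i^+$ rises by at most $\Lambda\delta=\varepsilon/4$, because $\sigma\le H_{ii}\le\Lambda$. So the second drive ends at $b_i$. Each piece thus accounts for at most two drives and at most three stays in $F$ or $W$.

**Step 2: the total of the counters.** Consider a stay that survives its first refresh; other stays add nothing to the counter. By Lemma 11, the slack remains in $[\delta/2,\Lambda]$ for a stay in $F$, and in $[\varepsilon/4,2\Lambda]$ for a stay in $W$. During the stay the slack is nonincreasing, so $\lambda_i<2/s_i$ at all times. The counter therefore grows by at most twice the natural logarithm of the ratio of the initial slack to the final slack. Hence, at all times,
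$$
P_o\le6N\ln(8\Lambda^2/\varepsilon)=O(NL).
$$

**Step 3: counting.** Each inspection of $\nu$ raises $\bar P_\nu$ by at least $\tau$. The counters of the nodes of a given depth sum to at most $P_o$. So there are at most $(D+1)P_o/\tau=O(NL\log^2n)$ inspections. Every iteration ends a drive or inspects the root, and there are at most $2N$ drives. The first assertion follows.

**Step 4: stationarity.** At termination, every $i$ with $\hat x_i<u_i$ is free or waiting. Set $\gamma_i\triangleq\max(0,-g_i^+(\hat x))$ for $i\in W$, and $\gamma_i\triangleq0$ otherwise. Slacks are positive, so $\gamma_i<\varepsilon$. Clearly $g_i^+(\hat x)+\gamma_i\ge0$ whenever $\hat x_i<u_i$.

Now let $\hat x_i>\ell_i$. If $\gamma_i=0$, then $g_i^-(\hat x)+\gamma_i\le0$ by (5). If $\gamma_i>0$, then $i\in W$. When $i$ last entered $W$, it had $g_i^+\ge0$, and it had $g_i^-\le0$ by (5). The difference $g_i^--g_i^+$ depends only on $x_i$, which has not changed since. Therefore
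$$
g_i^-(\hat x)+\gamma_i=g_i^-(\hat x)-g_i^+(\hat x)\le0 .
$$
This is (2) for the perturbed objective. ∎

### 6.2 Implicit representation of the iterates

The current $x$, the vector $y\triangleq Qx$, and the counters form the unique solution of the following system of order $O(n)$:
$$
\begin{aligned}
Qx-y&=0, &\qquad \alpha_ix_i+\beta_iy_i&=\zeta_i\quad(i\in[n]),\\
P_\nu-\sum_{\nu'\text{ child of }\nu}P_{\nu'}&=0\quad(\nu\text{ not a leaf}), &\qquad P_i-a_ix_i-a_i'y_i&=\zeta_i'\quad(i\in[n]).
\end{aligned}\tag{9}
$$
The coefficients are chosen as follows:

- $(\alpha_i,\beta_i)$ is as in (7);
- $\zeta_i$ equals $-p_i$ for $i\in F$, and equals the current value of $x_i$ otherwise;
- $(a_i,a_i')$ equals $(\lambda_i,0)$ on $F$, $(0,-\lambda_i)$ on $W$, and $(0,0)$ elsewhere;
- $\zeta_i'$ is reset whenever $(a_i,a_i')$ changes, so that $P_i$ keeps its value.

The system is block triangular, with diagonal blocks $A$ and a unit triangular matrix.

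By an *access* we mean one of two things: changing one of these coefficients, or reading one component of the solution or of its derivative with respect to $\zeta_r$. A move changes only $\zeta_r$, and
$$
\sigma=c_r+\frac{\partial y_r}{\partial\zeta_r},\qquad\rho=\frac{\partial P_o}{\partial\zeta_r}.
$$
So each iteration and each subroutine call needs $O(1)$ accesses of its own. Finding a weight takes $O(L)$ doublings or halvings at the start of a stay, and $O(1)$ at later refreshes. The output takes $O(n)$ accesses. By Proposition 12, the total is $O(NL\log^2n)$ accesses and as many other operations.

Coefficients can be changed one at a time without making (9) singular. Only $(\alpha_i,\beta_i)$ matters. With $\bar c\triangleq\max(1,c_i)$, pass through
$$
(1,0),\quad(\bar c,0),\quad(\bar c,1),\quad(c_i,1),
$$
in this order for an insertion into $F$ and in the reverse order for a deletion. The first two states fix $x_i$. The third increases a diagonal entry of a positive definite matrix.

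### 6.3 The resulting bounds

We use the following result of van den Brand, Nanongkai and Saranurak [6].

- **(M2)** Suppose that an $m\times m$ matrix undergoes changes of single entries and remains nonsingular. After $O(m^{2.38})$ preprocessing operations, each change and each reading of an entry of the inverse can be performed in $O(m^{1.407})$ operations.

The *graph of $Q$* has an edge $ij$ whenever $i\ne j$ and $Q_{ij}\ne0$. Call a tree decomposition of this graph *balanced* if it is rooted and binary, with $O(n)$ nodes and height $O(\log n)$. For bounded treewidth, a balanced decomposition with bags of bounded size can be found in linear time [4,5].

**Theorem 13** *Under the blanket assumptions, let $\varepsilon\in(0,1]$. Algorithm II computes $\hat x$ and $\gamma\in[0,\varepsilon)^n$ such that $\hat x$ is a d-stationary point of $\varphi(x)+\gamma^\top x$ on $X$. It can be implemented in*

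*(a) $O(Nn^{1.41}L)$ operations, using fast matrix multiplication;*

*(b) $O(Nw^3L\log^3n)$ operations, if $Q$ is given in sparse form together with a balanced tree decomposition of its graph whose bags have at most $w$ elements.*

*Proof* (a) Write (9) as $Mz=\zeta$, and apply (M2) to the matrix
$$
\begin{bmatrix}M&-\zeta\\0&1\end{bmatrix}.
$$
The last column of its inverse contains the solution of (9). The column belonging to the equation with right side $\zeta_r$ contains the derivative. Each access therefore costs $O(n^{1.407})$. The preprocessing cost and the factor $\log^2n$ are absorbed in the stated bound.

(b) Say that an index is *owned* by the highest node whose bag contains it. For a node $\nu$ with bag $B_\nu$, let $O_\nu$ be the set of indices it owns and let $S_\nu\triangleq B_\nu\setminus O_\nu$. Let $I_\nu$ be the set of indices owned by nodes in its subtree. By the definition of a tree decomposition, all neighbors of $I_\nu$ lie in $I_\nu\cup S_\nu$. Moreover, for each child $\nu'$ we have $S_{\nu'}\subseteq B_\nu$ and $I_{\nu'}\cap B_\nu=\emptyset$.

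The tree of counters is built from the decomposition. At each node, join its children and its owned indices by a balanced binary tree, and delete branches that contain no index. The height is $O(\log n)$.

Since $H_{F\cap I_\nu,F\cap I_\nu}$ is positive definite, the equations of (9) indexed by $I_\nu$ determine $x_{I_\nu}$ as an affine function of $x_{S_\nu}$. At $\nu$ we store three affine functions of $x_{S_\nu}$:
$$
x_{O_\nu},\qquad m^\nu\triangleq Q_{S_\nu I_\nu}x_{I_\nu},\qquad\sum_{i\in I_\nu}P_i .
$$
Extend $m^\nu$ by zeros outside $S_\nu$. Then
$$
y_i=Q_{iB_\nu}x_{B_\nu}+\sum_{\nu'}m_i^{\nu'}\quad(i\in O_\nu),\qquad m_i^\nu=Q_{iO_\nu}x_{O_\nu}+\sum_{\nu'}m_i^{\nu'}\quad(i\in S_\nu),
$$
where the sums run over the children of $\nu$. Substitute the first formula into the equations $\alpha_ix_i+\beta_iy_i=\zeta_i$ for $i\in O_\nu$. This gives a system of order at most $w$ for $x_{O_\nu}$, which is nonsingular because the system for $x_{I_\nu}$ is. Its solution determines $m^\nu$ and the counters of the owned indices. Hence the data at $\nu$ are obtained from those at its children in $O(w^3)$ operations, and initialization costs $O(nw^3)$.

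Changing a coefficient of index $i$ affects only the nodes between its owner and the root. It costs $O(w^3\log n)$. To read a component of the solution, evaluate the stored functions downward from the root to the relevant node, in $O(w^2\log n)$ operations. A derivative is the difference of the readings at $\zeta_r+1$ and at $\zeta_r$. Multiplying the cost of an access by their number, $O(NL\log^2n)$, proves (b). ∎

For the sparse and smooth signal estimation problem of [14, Sect. 2.1], with SCAD, MCP or capped $\ell_1$, we have $N=O(n)$. On a chain, a tree, or any graph of bounded treewidth, Theorem 13(b) then gives $O(nL\log^3n)$ operations. This is within logarithmic factors of the cost of reading the input.
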